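# The Optimal Coverage–Size Trade-off in Robust Universal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a statistical model is misspecified, the robust universal confidence sets of Park, Balakrishnan and Wasserman contain a distribution whose distance to the truth is within a factor $\nu$ of the best in the model. Their factors are $\nu=3$ for total variation and $\nu=1+\sqrt2$ for the Hellinger distance. We show that every $\nu>2$ and every $\nu>\sqrt2$, respectively, is attainable with finite-sample validity. These factors go below what any model-valued point estimator can guarantee. For each $\nu$ we determine the smallest factor $\mu$ that can be guaranteed, over general models, for *all* members of the set. For total variation the optimal curve is $(\nu-2)(\mu-2)=1$. For the Hellinger distance it consists of two explicit algebraic arcs. Our sets attain these curves without a consistent pilot estimator, and the Hellinger sets shrink at the metric entropy rate.

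## 1 Introduction

A statistical model $\mathcal P$ seldom contains the distribution $P^*$ that generates an i.i.d. sample $X_1,\dots,X_n$. Given a distance $\rho$, a natural target of inference is then a *projection*, a minimizer $\widetilde P$ of $\rho(P^*,\cdot)$ over $\mathcal P$. We write
$$d(P)=\rho(P^*,P),\qquad d_*=d(\widetilde P),\qquad \widetilde P_\nu=\{P\in\mathcal P:\ d(P)\le\nu d_*\}.$$
For the total variation (TV) and Hellinger distances, Park, Balakrishnan and Wasserman [14] construct random sets $C\subseteq\mathcal P$ with two guarantees:
$$C\cap\widetilde P_\nu\neq\emptyset, \tag{C}$$
$$\sup_{P\in C}d(P)\le\mu\, d_*+\Delta. \tag{S}$$
We call $\nu$ the *coverage factor*, $\mu$ the *size factor* and $\Delta$ the *remainder*. In [14] the two factors are equal, and the remainder vanishes only if a pilot estimator is consistent for the projection.

A set, unlike a point estimate, can retain several candidates that the data do not separate. One may therefore hope to take $\nu$ much smaller than $\mu$. The following example indicates how far this can go.

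**Example 1.** Let $P_0$ be uniform on $[0,1]$ and $P_1$ uniform on $[\epsilon,1]$, with $\epsilon$ small. Form $P^*$ from $P_0$ by moving the mass of $[0,\epsilon]$ onto many narrow spikes placed at random in that interval. The squared Hellinger distances from $P^*$ to $P_0$ and $P_1$ are about $\epsilon$ and $\epsilon/2$, yet the sample looks like a sample from $P_0$. A set with coverage factor below $\sqrt2$ must therefore report $P_1$ even when $P_0$ is true.

This paper determines which pairs $(\nu,\mu)$ are attainable. Theorem 1 rules out all pairs below an explicit curve. Theorem 2 attains the curve in the setting of [14], for any model and any pilot, by inverting asymmetric tests. Theorem 3, our main result, attains it without a pilot and with a fast remainder. Some optimal pairs are listed below.

| Distance | $(\nu,\mu)$ in [14] | Some optimal pairs | Infimum of $\nu$ |
|---|---|---|---|
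| TV | $(3,\,3)$ | $(2.1,\,12)$, $(2.5,\,4)$, $(3,\,3)$ | $2$ |
| Hellinger | $(1+\sqrt2,\,1+\sqrt2)$ | $(1.5,\,8.47\ldots)$, $(\sqrt3,\,1+\sqrt2)$, $(1.8,\,2.01\ldots)$ | $\sqrt2$ |

### 1.1 Related Work

The closest work is [14], which extends universal inference [16] to misspecified models. Takatsu and Kuchibhotla [15] study split-sample confidence sets for minimizers of criteria that can be estimated from the data. The TV and Hellinger distances to an arbitrary $P^*$ cannot be estimated uniformly.

Approximation factors have mostly been studied for point estimators. In TV, the method of Yatracos [17, 6] has factor $3$. Bousquet, Kane and Moran [3] show that this is optimal for model-valued estimators, and that factor $2$ is attainable outside the model. Mahalanabis and Štefankovič [10] obtain factor $2$ in expectation for two candidates. For the Hellinger distance, the test of Baraud [1], which underlies $\rho$-estimation [2], has factor $1+\sqrt2$. Modak, Balakrishnan and Suresh [12] prove the lower bound $\sqrt{2+\sqrt2}$. Our two curves end on the diagonal $\nu=\mu$, at the lower bounds of [3] and [12]. Our subject is the region $\nu<\mu$, which to our knowledge has not been characterized before.

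Several of our tools are borrowed. The lower bounds use random perturbations and a birthday argument, as in [5, 3, 12]. The variational approximation of the Hellinger affinity comes from [1]. The reference densities in Section 5.2 come from the Soft-Bayes rule of Orseau, Lattimore and Legg [13], a form of Prod [4], run with several learning rates as in [7, 8]. They imitate the property $\mathbb E\,p(X)/r(X)\le1$ of the Kullback–Leibler projection $r$ onto a convex model [9].

## 2 Background

As in [14], all distributions have densities, written in lower case, with respect to a common measure. We assume that a projection exists and fix one. Suprema are assumed measurable. No other condition is placed on $P^*$, and $\mathbb E$ denotes expectation under $P^*$.

### 2.1 Divergences

The Hellinger distance is given by $\mathsf H^2(P,Q)=\frac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}$.

An integral probability metric (IPM) has the form $\rho(P,Q)=\sup_{f\in\mathcal F}(Pf-Qf)$, where $Pf=\int f\,dP$. We normalize $\mathcal F$ to consist of $[0,1]$-valued functions and to be closed under $f\mapsto1-f$. We assume that the supremum is attained by a witness $f_{P,Q}$. For TV, the class $\mathcal F$ contains all such functions and $f_{P,Q}=\mathbb I\{p>q\}$.

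We put $\gamma=2$ for the Hellinger distance and $\gamma=1$ for an IPM.

### 2.2 Robust Universal Inference

The procedure of [14] computes a pilot $\widehat P_1\in\mathcal P$ from one part $\mathcal D_1$ of the sample. On the other part $\mathcal D_0$, of size $n_0$, it tests the hypothesis $\nu d(P)\le d(\widehat P_1)$ for each $P$, and it reports the candidates that are not rejected. Coverage rests on a dichotomy that we also use: either the pilot lies in $\widetilde P_\nu$, or the hypothesis is true for $P=\widetilde P$.

Theorems 4 and 5 of [14] give (C) with probability $1-\alpha$, together with
$$\sup_{P\in C}d(P)^\gamma\le\nu^\gamma d_*^\gamma+O_{P^*}\Big(\eta_n+\mathfrak R_n+\sqrt{\log(1/\alpha)/n}\Big).\tag{1}$$
Here $\eta_n$ is the order of $d(\widehat P_1)^\gamma-d_*^\gamma$, and $\mathfrak R_n$ is the Rademacher complexity of the class of test statistics. By [3, 12], in general no pilot makes $\eta_n$ vanish uniformly in $P^*$.

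## 3 Model Misspecification and the Limits of Coverage

We first describe the optimal curves. For TV, let
$$\mu_{\mathsf{TV}}(\nu)=\begin{cases}\infty,&\nu\le2,\\ 2+1/(\nu-2),&2<\nu\le3,\\ 3,&\nu\ge3.\end{cases}$$

For the Hellinger distance, let
$$g(x)=\frac{1+x}{x\sqrt{1-x^2}}.$$
Since $(\log g)'(x)=1/(1-x^2)-1/x$, this function is strictly increasing on $[0.62,1)$. On that interval the equation $g(x)=1+x^{-2}$ therefore has a unique solution, $x_1=0.653\ldots$. Put
$$\nu_1=\sqrt{g(x_1)}=1.828\ldots,\qquad \nu_2=\sqrt{g(1/\sqrt2)}=\sqrt{2+\sqrt2}=1.847\ldots,$$
and define
$$\mu_{\mathsf H}(\nu)=\begin{cases}\infty,&\nu\le\sqrt2,\\[2pt] \big(\sqrt{\nu^2-1}-1\big)^{-1},&\sqrt2<\nu\le\nu_1\quad\text{(outer arc)},\\[2pt] \sqrt{g\big(\sqrt{1-x^2}\big)},&\nu^2=g(x),\ x_1\le x\le1/\sqrt2\quad\text{(inner arc)},\\[2pt] \nu_2,&\nu\ge\nu_2.\end{cases}$$

If $x^2+y^2=1$, then $g(x)=y/(x(1-x))$ and $g(y)=x/(y(1-y))$. Expanding gives
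$$x(1-x)\big[1+x^2-g(x)x^2\big]+y(1-y)\big[x^2-g(y)(1-x)^2\big]=x^2(1-x^2-y^2)=0.\tag{2}$$
At $x=x_1$ the first bracket vanishes, so both arcs give $\mu_{\mathsf H}(\nu_1)=x_1/(1-x_1)$. Each curve thus decreases continuously from $\infty$ to a *corner* on the diagonal, which is $(3,3)$ for TV and $(\nu_2,\nu_2)$ for $\mathsf H$.

**Theorem 1.** *Let $\rho\in\{\mathsf{TV},\mathsf H\}$ and $\nu\ge1$.*

1. *If $1\le\mu<\mu_\rho(\nu)$, there are a model $\{P_0,P_1\}$ on $[0,1]$ and a constant $\Delta>0$ such that, for every $n$ and every possibly randomized set $C$,*
$$\inf_{P^*}\ \mathbb P_{P^*}\big(\text{(C) and (S) hold}\big)\le\tfrac12.$$
2. *If $\nu<2$ for TV, or $\nu<\sqrt2$ for $\mathsf H$, there is a model of two distinct distributions $P_0,P_1$ with the following property. For every $n$, any set that satisfies (C) with probability at least $1-\alpha$ under every $P^*$ has $\mathbb P_{P_0}(P_1\in C)\ge1-\alpha$.*

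The proof is in Appendix A. The first part shows that below the curve even a small constant remainder is unattainable. The second shows that with too small a coverage factor, a valid set cannot shrink even when the model is correct. This applies in particular to exact coverage, $\nu=1$.

In the rest of the paper we set $\mu_\rho=\mu_{\mathsf{TV}}$ for every IPM, and we fix $\nu$ with $\mu:=\mu_\rho(\nu)<\infty$. Since (C) weakens as $\nu$ grows, we may assume that $\nu$ is at most its value at the corner.

## 4 Designing Asymmetric Tests of Relative Fit

The statistics in [14] are antisymmetric in the two candidates, which ties $\mu$ to $\nu$. We drop this requirement.

### 4.1 Hellinger Distance

Both of our Hellinger constructions use the same three tuning constants.

**Proposition 1.** *There are $m,k,\lambda\ge1$ such that*
$$1+m=\lambda\nu^2,\qquad\lambda(1+k)=\mu^2,\qquad m=\lambda\Big(2+\frac1k\Big),\qquad\lambda k\ge2+\frac1m,\qquad\mu^2\ge3+\frac1k.\tag{3}$$
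*On the outer arc one may take $k=\mu$, $\lambda=\mu^2/(1+\mu)$ and $m=\lambda(2+1/\mu)$. On the inner arc, with $y=\sqrt{1-x^2}$, one may take*
$$k=\frac x{1-x},\qquad m=\frac y{1-y},\qquad\lambda=\frac{x(1-x)}{y(1-y)}.$$

The proof is in Appendix B. For candidates $P,Q$, put
$$t=\frac1{m+\lambda k},\qquad r=t(mp+\lambda kq),\qquad F=t\big((1+m)\sqrt p-\lambda\sqrt q\big)_+,$$
and define
$$T(X;P,Q)=t(1+m-\lambda)-\frac12\int F\sqrt r-\frac{F(X)}{2\sqrt{r(X)}}.$$
The last term is zero where $r=0$.

### 4.2 Integral Probability Metrics

For an IPM, put $\lambda=1/(\nu-2)=\mu-2\ge1$ and $t=1/(1+\lambda)$, and define
$$T(X;P,Q)=t\,\big(Pf_{P,Q}+\lambda\,Qf_{P,Q}\big)-f_{P,Q}(X).$$

### 4.3 Split Confidence Sets

The expectation of each statistic is bounded above in terms of $\nu$ and below in terms of $\mu$.

**Proposition 2.** *In both cases $T(\cdot;P,Q)$ takes values in an interval of length at most one, and for every $P^*$,*
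$$t\big[d(P)^\gamma-\mu^\gamma d(Q)^\gamma\big]\ \le\ \mathbb E\,T(X;P,Q)\ \le\ t\lambda\big[\nu^\gamma d(P)^\gamma-d(Q)^\gamma\big].$$

The proof is in Appendix B. Let $\overline T(P)$ be the average of $T(X_i;P,\widehat P_1)$ over $\mathcal D_0$. With $\tau_\alpha=\sqrt{\log(1/\alpha)/(2n_0)}$, define
$$C_{\rm split}=\{\widehat P_1\}\cup\{P\in\mathcal P:\ \overline T(P)\le\tau_\alpha\}.$$
Let $\mathfrak R_{n_0}=\mathbb E\sup_{P,Q\in\mathcal P}n_0^{-1}\sum_{i\le n_0}\sigma_iT(X_i;P,Q)$, where the $\sigma_i$ are independent random signs.

**Theorem 2.** *For every model, every pilot and every $P^*$, the set $C_{\rm split}$ satisfies (C) with probability at least $1-\alpha$. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\sup_{P\in C_{\rm split}}d(P)^\gamma\le\mu^\gamma d(\widehat P_1)^\gamma+t^{-1}\big(2\mathfrak R_{n_0}+\tau_\alpha+\tau_\beta\big).$$

*Proof.* Condition on $\mathcal D_1$. If $\widehat P_1\in\widetilde P_\nu$, then (C) holds. Otherwise Proposition 2 gives $\mathbb E\overline T(\widetilde P)\le0$, and Hoeffding's inequality places $\widetilde P$ in the set with probability at least $1-\alpha$.

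By symmetrization and the bounded differences inequality [11], $\sup_P\big(\mathbb E\overline T(P)-\overline T(P)\big)\le2\mathfrak R_{n_0}+\tau_\beta$ with probability at least $1-\beta$. The size bound now follows from the lower bound in Proposition 2. $\square$

For an equal split and the pilot assumption of [14], this gives a remainder of the same form as in (1), now with optimal factors.

## 5 Optimal Confidence Sets Without a Pilot

Theorem 2 measures size relative to the pilot, so the pilot's own approximation factor multiplies $\mu$. We now remove this loss.

Let $\mathcal N\subseteq\mathcal P$ be a $\delta$-net of $\mathcal P$ for $\rho$, with $M<\infty$ elements. For a finite model one may take $\mathcal N=\mathcal P$ and $\delta=0$. Put
$$J=13+\lceil\log_2n\rceil,\qquad\delta_n^2=\delta^2+\frac{\log(5MJ/\alpha)}n.$$

**Theorem 3.** *Let $\rho$ be an IPM and $\nu>2$, or let $\rho=\mathsf H$ and $\nu>\sqrt2$. There is a constant $c_\nu$, depending only on $\nu$, such that the set $\widehat C$ constructed below satisfies, for every $n$, $\alpha\in(0,1)$ and $P^*$,*
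$$\mathbb P_{P^*}\Big(\widehat C\cap\widetilde P_\nu\ne\emptyset\ \text{ and }\ \sup_{P\in\widehat C}\rho(P^*,P)\le\mu_\rho(\nu)\,\rho(P^*,\widetilde P)+c_\nu\delta_n\Big)\ge1-\alpha.$$

By Theorem 1, the factor $\mu_\rho(\nu)$ is optimal at every $\nu$ for TV and $\mathsf H$. The coverage statement has no remainder.

For a model with metric entropy of order $s\log(1/\delta)$ and fixed $\alpha$, one can take $\delta_n$ of order $\sqrt{s\log n/n}$. When the model is correct, this bounds the Hellinger radius of $\widehat C$. The bound (1) gives at best $n^{-1/4}$.

In both constructions we choose a subset $C_0\subseteq\mathcal N$ and report
$$\widehat C=\{P\in\mathcal P:\ \rho(P,Q)\le\delta\text{ for some }Q\in C_0\}.$$
For the analysis, fix $P'\in\mathcal N$ with $\rho(P',\widetilde P)\le\delta$. Then $d(P')\le d_*+\delta_n$, and $P'\in C_0$ implies $\widetilde P\in\widehat C$. Since $\delta\le\delta_n$, it suffices to prove the size bound on $C_0$.

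### 5.1 Integral Probability Metrics

Let $\mathbb P_n$ be the empirical distribution. The Yatracos score is $S(P)=\max_f|Pf-\mathbb P_nf|$, where $f$ ranges over the witnesses of pairs in $\mathcal N$. Let $\widehat Q$ minimize $S$ over $\mathcal N$, and put
$$C_0=\{P\in\mathcal N:\ S(P)\le\lambda S(\widehat Q)+(2+3\lambda)\delta_n\}.$$
Since $\lambda\ge1$, this set contains $\widehat Q$.

*Proof of Theorem 3 for IPMs.* By Hoeffding's inequality, all witnesses satisfy $|\mathbb P_nf-P^*f|\le\delta_n$ outside an event of probability at most $2M^2e^{-2n\delta_n^2}\le\alpha$. In that case $S(P')\le d_*+2\delta_n$. Using the witness of $(P,P')$ gives $\rho(P,P')\le S(P)+S(P')$, so
$$d(P)\le2d_*+3\delta_n+S(P)\qquad\text{for all }P\in\mathcal N.\tag{4}$$
If $P'\notin C_0$, then $S(\widehat Q)<d_*/\lambda-3\delta_n$, and (4) gives $d(\widehat Q)\le\nu d_*$. This proves coverage.

Every $P\in C_0$ has $S(P)\le\lambda S(P')+(2+3\lambda)\delta_n$. By (4), $d(P)\le\mu d_*+5(1+\lambda)\delta_n$. $\square$

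### 5.2 Hellinger Distance

Here we compare every candidate with a common reference distribution $R$, which may lie outside the model. The unknown distance from $R$ to $P^*$ will cancel from the comparisons.

Let $r$ be a density such that $p=0$ wherever $r=0$. Put $u=\sqrt{p/r}$, with $u=1$ where $r=0$. For $\ell\ge1$ define
$$L_\ell=1+\frac1{2\ell},\qquad s_\ell(X;P,R)=1-\frac12\int\min(u,L_\ell)\,dR-\frac12\min\big(u(X),L_\ell\big),$$
$$z(X;P,R)=\min\big(u(X),4\big)^2-1.$$
The score $s_\ell$ is a clipped form of Baraud's approximation [1] to $\mathsf H^2$. The next proposition is the key step.

**Proposition 3.** *For every $P^*$ and $\ell\ge1$,*
$$d(P)^2-L_\ell\,d(R)^2\ \le\ \mathbb Es_\ell\ \le\ (1+\ell)\,d(P)^2-\frac\ell2\,d(R)^2+\frac\ell4\,\mathbb Ez,\tag{5}$$
$$d(R)^2\le2d(P)^2+\tfrac12\mathbb Ez,\qquad\qquad\mathbb Ez^2\le850\big(d(P)^2+d(R)^2\big).\tag{6}$$

We therefore need references for which $\mathbb Ez$ is at most slightly positive, and Soft-Bayes supplies them. Set $W_0(P,j)=1$ for $P\in\mathcal N$ and $1\le j\le J$. For $i=1,\dots,n$ define
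$$r_i=\frac{\sum_{P,j}2^{-j}W_{i-1}(P,j)\,p}{\sum_{P,j}2^{-j}W_{i-1}(P,j)},\qquad W_i(P,j)=W_{i-1}(P,j)\Big[1+2^{-j}\Big(\frac{p(X_i)}{r_i(X_i)}-1\Big)\Big],\tag{7}$$
with the convention $0/0=1$. The weights stay positive, and $R_i$ depends only on $X_1,\dots,X_{i-1}$.

Take $m,k,\lambda$ from Proposition 1 and put $A=10^6$. Let
$$S_\ell(P)=\frac1n\sum_{i=1}^ns_\ell(X_i;P,R_i),$$
let $\widehat Q$ minimize $S_k$ over $\mathcal N$, and define
$$C_0=\{\widehat Q\}\cup\Big\{P\in\mathcal N:\ S_m(P)\le\lambda S_k(\widehat Q)+20mA\,\delta_n\big(\mathsf H(P,\widehat Q)+\delta_n\big)\Big\}.\tag{8}$$
The two sides of the comparison use different clipping levels. Write
$$\kappa=\frac1n\sum_{i=1}^nd(R_i)^2,\qquad D=d_*+\delta_n.$$

**Proposition 4.** *With probability at least $1-\alpha$, for all $P\in\mathcal N$ and $\ell\in\{m,k\}$,*
$$S_\ell(P)\ge d(P)^2-L_\ell\kappa-A\delta_n\big(d(P)+\delta_n\big),\tag{9}$$
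$$S_\ell(P')\le(1+\ell)d_*^2-\tfrac\ell2\kappa+3A\ell\,\delta_nD,\tag{10}$$
$$\kappa\le2d_*^2+A\delta_nD.\tag{11}$$

Propositions 3 and 4 are proved in Appendix C.

*Proof of Theorem 3 for the Hellinger distance.* We work on the event of Proposition 4. Note that $D\le d(P)+\delta_n$ for every $P\in\mathcal N$. By (3), we have $m/2=\lambda L_k$, $\lambda k/2\ge L_m$ and $\lambda\le m$.

*Coverage.* If $d(\widehat Q)\le\nu d_*$, then (C) holds. Suppose instead that $d(\widehat Q)>\nu d_*$. Apply (10) with $\ell=m$ and (9) with $\ell=k$. The terms in $\kappa$ cancel, leaving
$$S_m(P')-\lambda S_k(\widehat Q)\le\lambda\big(\nu^2d_*^2-d(\widehat Q)^2\big)+4mA\delta_n\big(d(\widehat Q)+\delta_n\big).$$
The first term is negative. Since $\nu>\sqrt2$, the triangle inequality gives
$$\mathsf H(P',\widehat Q)+\delta_n\ge d(\widehat Q)-d_*\ge d(\widehat Q)/4.$$
Hence $d(\widehat Q)+\delta_n\le5\big(\mathsf H(P',\widehat Q)+\delta_n\big)$. It follows that $P'\in C_0$, and so $\widetilde P\in\widehat C$.

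*Size.* Let $c$ denote constants that depend only on $\nu$. For $a,b\ge0$ we use the implication
$$a^2\le b^2+c\delta_n(a+\delta_n)\quad\Longrightarrow\quad a\le b+(c+1)\delta_n.\tag{12}$$
Indeed, if the conclusion fails, then $a^2-b^2>(c+1)\delta_na\ge c\delta_n(a+\delta_n)$.

Since $S_k(\widehat Q)\le S_k(P')$, the bounds (9) and (10) give
$$d(\widehat Q)^2\le(1+k)d_*^2+(L_k-k/2)\kappa+c\delta_n\big(d(\widehat Q)+\delta_n\big).$$
If $L_k\le k/2$ we drop the term in $\kappa$, and otherwise we bound it by (11). The coefficient of $d_*^2$ is then $1+k$ or $3+1/k$. Both are at most $\mu^2$ by (3). Thus (12) gives $d(\widehat Q)\le\mu d_*+c\delta_n$.

For any other $P\in C_0$, this implies $\mathsf H(P,\widehat Q)\le(1+\mu)d(P)+c\delta_n$. Combining (9), (8) and (10), we obtain
$$d(P)^2\le\lambda(1+k)d_*^2+(L_m-\lambda k/2)\kappa+c\delta_n\big(d(P)+\delta_n\big).$$
The first term equals $\mu^2d_*^2$ and the second is nonpositive. An application of (12) completes the proof. $\square$

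## 6 Discussion

Theorems 1 and 3 identify the coverage and size factors that can be guaranteed simultaneously in TV and Hellinger distance. The optimal curves for totally bounded models are the same as for two-point models.

This optimality is a worst-case statement over models. A particular model, or an IPM other than TV, may permit smaller factors. The Hellinger set of Theorem 3 is mainly of theoretical interest, because it requires a net and its constants have not been optimized. The split set of Theorem 2 needs only one integral and one sample average per candidate. We do not know whether the term $\log J$ in $\delta_n$, which is of order $\log\log n$, can be removed for the Hellinger distance.

## Appendix A. Proofs from Section 3

### A.1 Hidden perturbations

Fix a partition of $[0,1]$ into finitely many intervals. A *step function* is a function that is constant on each of them. Let $r$ be a step density, $v$ a step function and $N\ge2$ an integer, with $r-v\ge0$ and $r+(N-1)v\ge0$.

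Divide each interval into $K$ equal blocks, and each block into $N$ equal cells. Let $U$ be the union of one cell from each block, chosen uniformly and independently. Put
$$p_U=r+v\,(N\mathbb I_U-1).$$
This is a density that gives each block the same mass as $r$ does. Its TV and Hellinger distances to a step density depend on neither $U$ nor $K$.

The block labels of a sample have the same law under $R^n$ and under the mixture $\mathbb E_UP_U^n$. Given distinct labels, the observations are independent and uniform on their blocks under both laws. Each block has mass at most $1/K$, so
$$\mathsf{TV}\big(\mathbb E_UP_U^n,\,R^n\big)\le n^2/(2K).\tag{13}$$
We call $\{P_U\}$ a *family hidden in $R$*.

### A.2 Proof of Theorem 1

For the first part, it suffices to find $P_0,P_1$ and two families hidden in the same $R$ such that
$$d(P_1)>\mu\,d(P_0)\ \text{ in family 0},\qquad d(P_0)>\min(\nu,\mu)\,d(P_1)\ \text{ in family 1}.\tag{14}$$
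To see this, take $\Delta>0$ smaller than both gaps. In family 0, (S) forces $P_1\notin C$. In family 1, (C) and (S) together force $P_1\in C$. Indeed, if $\nu\le\mu$, then $\widetilde P_\nu=\{P_1\}$. If $\mu<\nu$, then (S) excludes $P_0$ and (C) makes $C$ nonempty. By (13), the average success probabilities over the two families sum to at most $1+n^2/K$. Letting $K\to\infty$ gives the claim.

Choose a point $(\nu',\mu')$ on the strictly decreasing part of the curve, including the corner, with $\nu'>\min(\nu,\mu)$ and $\mu'>\mu$. If $\nu$ is below its corner value, such a point exists because the curve is continuous and diverges at its left end. Otherwise the corner itself will do.

We construct families in which $d(P_1)/d(P_0)$ approaches $\mu'$ in family 0, and $d(P_0)/d(P_1)$ approaches $\nu'$ in family 1. This yields (14).

*Total variation.* Write $\mu'=1+1/\theta$ and $\nu'=1+1/(1-\theta)$ with $0<\theta\le1/2$. Take $N\ge1/\theta$ and $\epsilon=1/(2N+1)$. Let $p_0$ equal $1+\epsilon$ on the left half of $[0,1]$ and $1-\epsilon$ on the right half. Put $p_1=2-p_0$ and $r=(1-\theta)p_0+\theta p_1$.

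For family $j$ take $v=r-p_j$, so that $p_U=p_j+N(r-p_j)\mathbb I_U\ge0$. Direct integration gives
$$\big(d(P_0),d(P_1)\big)=\begin{cases}\epsilon\,(\theta,\ 1+\theta-2/N)&\text{in family 0},\\ \epsilon\,(2-\theta-2/N,\ 1-\theta)&\text{in family 1}.\end{cases}$$
The ratios have the required limits as $N\to\infty$.

*Hellinger distance.* Use three intervals $I_0,I_1,I_2$, and parameters $x,y\in[0,1]$, $\pi_0>0$ and $\pi_1\ge0$. Let the masses of $(I_0,I_1)$ be
$$(\epsilon\pi_0,\,0)\ \text{under }P_0,\qquad(0,\,\epsilon\pi_1)\ \text{under }P_1,\qquad(\epsilon x^2\pi_0,\,\epsilon y^2\pi_1)\ \text{under }R,$$
with the remaining mass on $I_2$. Take $v=r\mathbb I_{I_1}$ for family 0 and $v=r\mathbb I_{I_0}$ for family 1.

The perturbation multiplies the affinity on the perturbed interval by $N^{-1/2}$. The interval $I_2$ contributes $O(\epsilon^2)$ to each squared distance. As $\epsilon\to0$ and $N\to\infty$, the pair $(2/\epsilon)\big(d(P_0)^2,d(P_1)^2\big)$ therefore tends to
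$$\begin{aligned}&\big((1-x)^2\pi_0+y^2\pi_1,\ \ x^2\pi_0+(1+y^2)\pi_1\big)&&\text{in family 0},\\ &\big((1+x^2)\pi_0+y^2\pi_1,\ \ x^2\pi_0+(1-y)^2\pi_1\big)&&\text{in family 1}.\end{aligned}$$

On the outer arc take $\pi_0=1$, $\pi_1=0$ and $x=\mu'/(1+\mu')$. The squared ratios tend to $x^2/(1-x)^2=\mu'^2$ and $1+x^{-2}=\nu'^2$.

On the inner arc take $x\le y$ with $x^2+y^2=1$, $\nu'^2=g(x)$ and $\mu'^2=g(y)$. Put
$$a_0=1+x^2-\nu'^2x^2,\qquad a_1=y^2-\nu'^2(1-y)^2,\qquad\lambda'=\frac{x(1-x)}{y(1-y)}.$$
Identity (2), and the same identity with $x$ and $y$ exchanged, give
$$x^2-\mu'^2(1-x)^2=-\lambda'a_0,\qquad1+y^2-\mu'^2y^2=-\lambda'a_1.$$
Since $x\ge x_1$, we have $a_0\le0$. Since $y>x_1$, we have $g(y)>1+y^{-2}$, and hence $a_1>0$.

Take $\pi_0=a_1$ and $\pi_1=-a_0$. In family 1, the quantity $(2/\epsilon)\big(d(P_0)^2-\nu'^2d(P_1)^2\big)$ tends to $a_0\pi_0+a_1\pi_1=0$. In family 0, the quantity $(2/\epsilon)\big(d(P_1)^2-\mu'^2d(P_0)^2\big)$ tends to $-\lambda'(a_0\pi_0+a_1\pi_1)=0$. All four rescaled squared distances have positive limits, so the ratios have the required limits. This proves the first part.

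For the second part, use family 1 alone. Take $\theta=0$ for TV, and take $x=\pi_0=1$ and $\pi_1=0$ for $\mathsf H$. Then $R=P_0$, and $d(P_0)/d(P_1)$ approaches $2$ or $\sqrt2$, respectively. We may thus arrange that $\widetilde P_\nu=\{P_1\}$ throughout the family. By (13), $\mathbb P_{P_0}(P_1\in C)\ge1-\alpha-n^2/(2K)$ for every $K$. $\square$

## Appendix B. Proofs from Section 4

### B.1 Proof of Proposition 1

On the inner arc, $1/2<x\le y$ gives $m,k,\lambda\ge1$. Using $x^2+y^2=1$, we find
$$\frac{1+m}\lambda=\frac y{x(1-x)}=\nu^2,\qquad\lambda(1+k)=\frac x{y(1-y)}=\mu^2,$$
$$\lambda\Big(2+\frac1k\Big)=\frac{1-x^2}{y(1-y)}=m,\qquad\lambda k=\frac{x^2}{y(1-y)}=2+\frac1m.$$
Since $xy\le1/2$, we also have $3+1/k=2+1/x\le1/(xy)+1/x=\mu^2$.

On the outer arc, the three equalities in (3) follow from $\nu^2=1+(1+1/\mu)^2$. At the junction $\mu=x_1/(1-x_1)$, the two choices of $k$ agree. By the equalities in (3), so do the two choices of $\lambda$ and $m$. All the required inequalities therefore hold at the junction. They persist along the outer arc because $k$, $\lambda$ and $m=\mu(2\mu+1)/(1+\mu)$ increase with $\mu$. $\square$

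### B.2 Proof of Proposition 2

*IPMs.* The claim about the range is immediate. With $f=f_{P,Q}$,
$$\mathbb ET=(Pf-P^*f)-t\lambda\,\rho(P,Q)=t\,\rho(P,Q)+(Qf-P^*f).$$
By the triangle inequality, the first expression is at most
$$d(P)-t\lambda\big(d(Q)-d(P)\big)=t\lambda\big[\nu d(P)-d(Q)\big].$$
Likewise, the second is at least
$$t\big(d(P)-d(Q)\big)-d(Q)=t\big[d(P)-\mu d(Q)\big].$$

*Hellinger distance.* Put $G=t(\mu^2\sqrt q-\sqrt p)_+$. We claim that $F+G\le\sqrt r$ everywhere.

- If $F$ and $G$ are both positive, their sum is $t(m\sqrt p+\lambda k\sqrt q)$. This is at most $\sqrt r$ by concavity.
- If $G=0$, then $F\le t(1+m)\sqrt p\le\sqrt{tmp}\le\sqrt r$. The middle step uses $(1+m)^2\le m(m+\lambda k)$, which is $\lambda k\ge2+1/m$.
- If $F=0$, then $G\le t\lambda(1+k)\sqrt q\le\sqrt{t\lambda kq}\le\sqrt r$. The middle step uses $\lambda(1+k)^2\le k(m+\lambda k)$, which is $m\ge\lambda(2+1/k)$.

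In particular, $T$ takes values in an interval of length $1/2$.

For $f\in\{F,G\}$ let $\Lambda(f)=\frac12\int f\sqrt r+\frac12\mathbb E(f/\sqrt r)$. The claim gives $\Lambda(F)+\Lambda(G)\le1$. The arithmetic–geometric mean inequality gives $\Lambda(f)\ge\int f\sqrt{p^*}$. Dropping the positive parts, we get
$$\Lambda(F)\ge t(1+m-\lambda)-t\lambda\big[\nu^2d(P)^2-d(Q)^2\big],$$
$$\Lambda(G)\ge t(\mu^2-1)+t\big[d(P)^2-\mu^2d(Q)^2\big].$$
Now $\mathbb ET=t(1+m-\lambda)-\Lambda(F)$, so the first display is the upper bound. Since $t(1+m-\lambda)+t(\mu^2-1)=1$, we also have $\mathbb ET\ge\Lambda(G)-t(\mu^2-1)$. The second display then gives the lower bound. $\square$

## Appendix C. Proofs from Section 5

### C.1 Proof of Proposition 3

Write $\bar u=\min(u,L_\ell)$ and $\hat u=\min(u,4)$. Since $\sqrt p=u\sqrt r$,
$$\mathbb Es_\ell-d(P)^2=\int(u-\bar u)\sqrt{rp^*}-\frac12\int\bar u\,(\sqrt r-\sqrt{p^*})^2.\tag{15}$$
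The lower bound in (5) follows because $\bar u\le u$ and $\bar u\le L_\ell$.

Next, consider
$$\Xi:=4d(P)^2-2d(R)^2+\mathbb Ez=\int\Big[2(\sqrt p-\sqrt{p^*})^2-(\sqrt r-\sqrt{p^*})^2+zp^*-p+r\Big].$$
Where $r=0$, the integrand is $p^*\ge0$. Where $r>0$, put $w=\sqrt{p^*/r}$. The integrand is then $r\Gamma$, with
$$\Gamma=u^2+\hat u^2w^2-4uw+2w.$$
We claim that $\ell\,\Gamma\ge4(u-\bar u)w$.

- If $u\le4$, then $\Gamma=u^2(1-w)^2+2w(u-1)^2$. Moreover $\frac\ell2(u-1)^2\ge\big(u-1-\frac1{2\ell}\big)_+=u-\bar u$.
- If $u>4$, then $u^2+16w^2\ge8uw$. Hence $\Gamma\ge4uw$, which suffices because $\ell\ge1$.

It follows that $\frac\ell4\Xi\ge\int(u-\bar u)\sqrt{rp^*}\ge0$. Nonnegativity of $\Xi$ is the first inequality in (6). By (15) we also have $\mathbb Es_\ell\le d(P)^2+\frac\ell4\Xi$, which is the upper bound in (5).

Finally, $z=0$ where $r=0$. Elsewhere $|z|\le5|\hat u-1|$, and
$$w|\hat u-1|\le|u-1|+3|w-1|\le|u-w|+4|w-1|.$$
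By the Cauchy–Schwarz inequality, $w^2z^2\le425\big[(u-w)^2+(w-1)^2\big]$. Integrating against $r$ gives the second inequality in (6). $\square$

### C.2 Proof of Proposition 4

Let $\mathbb E_i$ denote expectation given $X_1,\dots,X_{i-1}$. We use throughout that $d(P')\le D$ and $D^2\le d_*^2+2\delta_nD$.

*Step 1: the references.* Put $z_i=z(X_i;P',R_i)$ and $\bar z=n^{-1}\sum_i\mathbb E_iz_i$. Since $n\delta_n^2\ge1$ and $d_*\le1$, we have $1/(2n)\le\delta_n/D\le1$. There is therefore a nonrandom $j\in\{1,\dots,J\}$ for which $\eta=2^{-j}$ satisfies
$$2^{-12}\delta_n/D<\eta\le2^{-11}\delta_n/D.$$

By the definition of $r_i$, the update (7) preserves the total weight $MJ$. Since $-1\le z\le u^2-1$,
$$\prod_{i=1}^n(1+\eta z_i)\le W_n(P',j)\le MJ.\tag{16}$$
For $a\ge-1/2$ we have $1/(1+a)\le1-a+2a^2$. Successive conditioning then shows that
$$\prod_{i=1}^n\frac{\exp(\eta\,\mathbb E_iz_i-2\eta^2\,\mathbb E_iz_i^2)}{1+\eta z_i}$$
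has expectation at most one. By Markov's inequality, (16) and (6), with probability at least $1-\alpha/5$,
$$\bar z\le1700\,\eta\,(D^2+\kappa)+\frac{\delta_n^2}\eta\le\frac{\delta_n}D(D^2+\kappa)+2^{12}\delta_nD.\tag{17}$$

Averaging the first inequality in (6) gives $\kappa\le2D^2+\bar z/2$. Substituting (17) and using $\delta_n\le D$, we obtain first a bound on $\kappa$ and then a bound on $\bar z$:
$$\kappa\le4101\,D^2,\qquad\bar z\le10^4\,\delta_nD.\tag{18}$$
Therefore $\kappa\le2d_*^2+5004\,\delta_nD$, which proves (11).

*Step 2: the scores.* Fix $P\in\mathcal N$ and $\ell\in\{m,k\}$. Put
$$\xi_i=s_\ell(X_i;P,R_i)-\mathbb E_is_\ell(X_i;P,R_i).$$
Since $L_\ell\le3/2$, we have $|\xi_i|\le1$ and $|\min(u,L_\ell)-1|\le|z|$. Hence (6) gives
$$\mathbb E_i\xi_i^2\le213\big(d(P)^2+d(R_i)^2\big).$$

Let $\zeta=\delta_n/(d(P)+\delta_n)\le1$. Since $e^a\le1+a+a^2$ for $|a|\le1$, the variable
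$$\exp\Big(\pm\zeta\sum_i\xi_i-\zeta^2\sum_i\mathbb E_i\xi_i^2\Big)$$
has expectation at most one for each sign. Apply Markov's inequality at level $\alpha/(5M)$ to each of the at most $4M$ choices of $P$, $\ell$ and sign. With probability at least $1-4\alpha/5$, for all $P$ and $\ell$,
$$\Big|\frac1n\sum_i\xi_i\Big|\le213\,\zeta\big(d(P)^2+\kappa\big)+\frac{\delta_n^2}\zeta.$$
On the event of Step 1, (18) and $D\le d(P)+\delta_n$ bound the right side by
$$(213\cdot4102+1)\,\delta_n\big(d(P)+\delta_n\big)\le A\delta_n\big(d(P)+\delta_n\big).$$

*Step 3: conclusion.* The two events hold together with probability at least $1-\alpha$. Averaging the lower bound in (5) over $i$ and using Step 2 gives (9). Averaging the upper bound in (5) at $P'$, and using (18) and Step 2, gives
$$S_\ell(P')\le(1+\ell)d_*^2-\tfrac\ell2\kappa+\big[2(1+\ell)+2500\,\ell+2A\big]\delta_nD.$$
The bracket is at most $3A\ell$, which proves (10). $\square$
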